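# A Short Proof of the Optimal Linear Shrinkage of OLS with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary, self-contained proof of Lassance's formulas for the covariance matrix of OLS coefficients and for their optimal shrinkage toward a constant target. The setting is the original one: $p$ Gaussian predictors with any mean and any positive definite covariance matrix, independent Gaussian noise, a known intercept, and $n>p+1$ observations. One recursion and one scalar integral replace the theory of the noncentral Wishart distribution.

*Keywords:* linear regression, shrinkage, prediction error, inverse Gram matrix

## 1. Introduction

Shrinking the ordinary least squares (OLS) estimator trades variance for bias, so the best amount of shrinkage depends on the variance of OLS. For Gaussian predictors with arbitrary mean, Lassance [7] computes this variance exactly and deduces the optimal linear shrinkage toward a constant vector. The difficult step is the evaluation of $\mathbb E[(\mathbf X^\top\mathbf X)^{-1}]$ for the design matrix $\mathbf X$. It is settled in [7] by a theorem of Hillier and Kan [5] on inverses of noncentral Wishart matrices.

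In this note we evaluate the expectation directly, under the same assumptions. After a change of basis, the first predictor carries the whole mean and the others are independent standard normal variables. We start from the first column of the design and append the others one at a time. With the right normalization, each new column merely appends a diagonal entry equal to one to the expected inverse Gram matrix. The problem therefore reduces to a single predictor, for which it is a scalar integral.

This proves Propositions 1–3 of [7] in full, with no result on Wishart matrices, central or noncentral. It also gives explicit error bounds for the approximate formulas that accompany those propositions. We do not treat the separate question of estimating the oracle parameters from data.

The ingredients are classical, and our contribution is to combine them into a short proof. The change of basis is the one in [7]. Regressing each column on its predecessors is the step behind the Bartlett decomposition; see Kshirsagar [6]. The variance inflation caused by one normal covariate is familiar from the analysis of covariance; see Cochran [3]. Chen et al. [2, Section 4] also append one column at a time and bound the resulting prediction error from above; our Lemma 1 is an exact matrix version of their bound for a Gaussian column. For the scalar integral we use the Laplace transform method described in [4], and the inverse moments of a noncentral chi-square variable are themselves well known [1].

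Section 2 states the results and Section 3 compares the argument with other routes. All proofs are in Section 5.

## 2. The shrinkage estimator and its prediction error

Let
$$
y=\alpha+\boldsymbol\beta^\top\mathbf x+\epsilon,\qquad \mathbf x\sim N(\boldsymbol\mu,\boldsymbol\Sigma),\qquad \epsilon\sim N(0,\sigma^2), \tag{1}
$$
where $\mathbf x\in\mathbb R^p$ and $\epsilon$ are independent, $\boldsymbol\Sigma$ is positive definite, and $\sigma>0$. As in [7], $\alpha$ is treated as known. The training sample consists of $n>p+1$ independent draws from (1), stacked as $\mathbf y=\alpha\mathbf 1_n+\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$. These assumptions hold throughout. The OLS estimator is
$$
\hat{\boldsymbol\beta}_{ols}\equiv(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top(\mathbf y-\alpha\mathbf 1_n)=\boldsymbol\beta+(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\boldsymbol\epsilon. \tag{2}
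$$
Set $\theta\equiv(\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu)^{1/2}$ and
$$
a\equiv{}_1F_1\Big(1;\frac{n+2}{2};-\frac{n\theta^2}{2}\Big)=\sum_{j=0}^\infty\frac{(-n\theta^2/2)^j}{(n/2+1)_j}, \tag{3}
$$
where $(x)_j=x(x+1)\cdots(x+j-1)$. The first proposition contains the difficult step.

**Proposition 1.** *The estimator $\hat{\boldsymbol\beta}_{ols}$ is unbiased, and*
$$
\operatorname{Var}[\hat{\boldsymbol\beta}_{ols}]=\sigma^2\,\mathbb E[(\mathbf X^\top\mathbf X)^{-1}]=\frac{\sigma^2}{n-p-1}\big(\boldsymbol\Sigma^{-1}-a\,\boldsymbol\Sigma^{-1}\boldsymbol\mu\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\big). \tag{4}
$$
*For fixed $\theta$, $a\to1/(1+\theta^2)$ as $n\to\infty$.*

An estimator $\hat{\boldsymbol\beta}$ is judged by its expected out-of-sample prediction error
$$
\mathcal L(\hat{\boldsymbol\beta})\equiv\mathbb E\big[(y-\alpha-\hat{\boldsymbol\beta}^\top\mathbf x)^2\big].
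$$
Here $(\mathbf x,y)$ is a new draw from (1), independent of the training sample, and the expectation is over both. Define
$$
\kappa\equiv p+\theta^2\big(1-a(1+\theta^2)\big),\qquad V\equiv\frac{\sigma^2\kappa}{n-p-1}. \tag{5}
$$

**Proposition 2.** *We have $V>0$ and*
$$
\mathcal L(\hat{\boldsymbol\beta}_{ols})=\sigma^2+V=\frac{\sigma^2}{n-p-1}\Big(n-1+\theta^2\big(1-a(1+\theta^2)\big)\Big). \tag{6}
$$

For a target $c\in\mathbb R$ and an intensity $\delta\in[0,1]$, the shrinkage estimator of [7] is
$$
\hat{\boldsymbol\beta}(c,\delta)\equiv(1-\delta)\hat{\boldsymbol\beta}_{ols}+\delta c\mathbf 1_p .
$$
The error of the target itself is measured by
$$
B(c)\equiv\big((\boldsymbol\beta-c\mathbf 1_p)^\top\boldsymbol\mu\big)^2+(\boldsymbol\beta-c\mathbf 1_p)^\top\boldsymbol\Sigma(\boldsymbol\beta-c\mathbf 1_p).
$$

**Proposition 3.** *The estimator $\hat{\boldsymbol\beta}(c,\delta)$ has the following properties.*

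1. *Its prediction error is*
$$
\mathcal L(\hat{\boldsymbol\beta}(c,\delta))=\sigma^2+\delta^2B(c)+(1-\delta)^2V. \tag{7}
$$

2. *For every $\delta$, this error is minimized over $c$, uniquely if $\delta>0$, at*
$$
c^*=\frac{\mathbf 1_p^\top\boldsymbol\Sigma\boldsymbol\beta+(\mathbf 1_p^\top\boldsymbol\mu)(\boldsymbol\beta^\top\boldsymbol\mu)}{\mathbf 1_p^\top\boldsymbol\Sigma\mathbf 1_p+(\mathbf 1_p^\top\boldsymbol\mu)^2}. \tag{8}
$$

3. *For every $c$, it is uniquely minimized over $\delta$ at*
$$
\delta^*=\frac{V}{V+B(c)}\in(0,1]. \tag{9}
$$

4. *For every $c$, the minimum satisfies*
$$
\mathcal L(\hat{\boldsymbol\beta}(c,\delta^*))=\mathcal L(\hat{\boldsymbol\beta}_{ols})-\delta^*V<\mathcal L(\hat{\boldsymbol\beta}_{ols}). \tag{10}
$$

In [7], formulas (6) and (9) are also given in approximate form, with $a$ replaced by its limit. This amounts to replacing $\kappa$ by $p$. The next proposition bounds the resulting errors uniformly in $\boldsymbol\mu$ and $\boldsymbol\Sigma$. It is not needed for Propositions 1–3.

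**Proposition 4.** *We have $p-2/n\le\kappa\le p$. Consequently, if $\delta_0$ denotes (9) with $\kappa$ replaced by $p$, then*
$$
0\le\sigma^2\frac{n-1}{n-p-1}-\mathcal L(\hat{\boldsymbol\beta}_{ols})\le\frac{2\sigma^2}{n(n-p-1)},\qquad \Big(1-\frac{2}{np}\Big)\delta_0\le\delta^*\le\delta_0 .
$$

## 3. Comparison with other proofs

Once (4) is known, Propositions 2 and 3 follow by taking a trace and completing two squares. The comparison therefore concerns (4), to which we know three other routes.

First, the proof in [7] splits $\mathbf X^\top\mathbf X$ into sample mean and sample covariance terms, identifies a noncentral Wishart matrix, and applies [5, Theorem 1]. That theorem rests on group equivariance and covers noncentrality matrices of any rank, which is more than (4) requires.

Second, one can work entry by entry after the change of basis. The reciprocal of a diagonal entry of the inverse is the squared residual of one column regressed on all the others. For the column that carries the mean, Siriteanu et al. [8, Section 4.1] show that this is a beta mixture of noncentral chi-square variables. One must then compute an inverse moment of the mixture, and give separate arguments for the other diagonal entries and for the off-diagonal ones. In our proof that column comes first and is never projected, so no mixture arises, and one identity handles all entries.

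Third, one can use the Bartlett decomposition [6], adapted to a mean of rank one. This means finding the joint distribution of the triangular factor and then averaging products of entries of its inverse. Block inversion shortens the computation if the mean of a central inverse Wishart matrix is taken as known. Lemma 1 needs only one orthogonalization step, after which the expectation is taken immediately. The central formula then comes out as the case $\boldsymbol\mu=\mathbf 0$.

## 4. Conclusion

With Gaussian predictors and $n>p+1$, the covariance matrix of OLS, and hence the optimal shrinkage rule of [7], follows from the effect of adding one standard normal regressor to a fixed design. The recursion produces the factor $1/(n-p-1)$. The hypergeometric coefficient $a$ comes entirely from the one-predictor problem, which explains why it does not depend on $p$.

## 5. Proofs of results

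### 5.1. Proof of Proposition 1

We write $\operatorname{diag}(\cdot,\cdot)$ for a block-diagonal matrix.

**Lemma 1.** *Let $\mathbf A$ be a fixed $n\times k$ matrix of rank $k$, where $1\le k\le n-3$. Let $\mathbf z\sim N(\mathbf 0,\mathbf I_n)$ and $\mathbf C=[\mathbf A,\mathbf z]$. Then $\mathbf C$ has rank $k+1$ almost surely, and*
$$
(n-k-2)\,\mathbb E[(\mathbf C^\top\mathbf C)^{-1}]=\operatorname{diag}\big((n-k-1)(\mathbf A^\top\mathbf A)^{-1},\,1\big). \tag{11}
$$

*Proof.* Put $\mathbf G=(\mathbf A^\top\mathbf A)^{-1}$ and regress $\mathbf z$ on $\mathbf A$. The coefficient vector $\mathbf b=\mathbf G\mathbf A^\top\mathbf z$ and the residual $\mathbf r=\mathbf z-\mathbf A\mathbf b$ are jointly normal and uncorrelated, hence independent. Moreover, $\mathbf b\sim N(\mathbf 0,\mathbf G)$ and $\|\mathbf r\|^2\sim\chi^2_{n-k}$. In particular, $\mathbf r\neq\mathbf 0$ almost surely and $\mathbb E\|\mathbf r\|^{-2}=1/(n-k-2)$.

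With $\mathbf T=\begin{pmatrix}\mathbf I_k&-\mathbf b\\ \mathbf 0&1\end{pmatrix}$, we have $\mathbf C\mathbf T=[\mathbf A,\mathbf r]$ and $\mathbf A^\top\mathbf r=\mathbf 0$. Hence
$$
(\mathbf C^\top\mathbf C)^{-1}=\mathbf T\operatorname{diag}(\mathbf G,\|\mathbf r\|^{-2})\,\mathbf T^\top
=\begin{pmatrix}\mathbf G&\mathbf 0\\ \mathbf 0&0\end{pmatrix}+\frac1{\|\mathbf r\|^2}\begin{pmatrix}\mathbf b\mathbf b^\top&-\mathbf b\\-\mathbf b^\top&1\end{pmatrix}.
$$
By independence, the last term has expectation $\operatorname{diag}(\mathbf G,1)/(n-k-2)$. This gives (11). ∎

*Change of basis.* Let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^p$. Choose an orthogonal matrix $\mathbf P$ with $\mathbf P^\top\boldsymbol\Sigma^{-1/2}\boldsymbol\mu=\theta\mathbf e_1$, and put $\mathbf R=\boldsymbol\Sigma^{-1/2}\mathbf P$. Then
$$
\mathbf R\mathbf R^\top=\boldsymbol\Sigma^{-1},\qquad \theta\mathbf R\mathbf e_1=\boldsymbol\Sigma^{-1}\boldsymbol\mu. \tag{12}
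$$
The rows of $\mathbf Z=\mathbf X\mathbf R$ are independent $N(\theta\mathbf e_1,\mathbf I_p)$ vectors. Its columns are therefore independent, with $\mathbf z_1\sim N(\theta\mathbf 1_n,\mathbf I_n)$ and $\mathbf z_k\sim N(\mathbf 0,\mathbf I_n)$ for $k\ge2$. Define
$$
\mathbf Z_k=[\mathbf z_1,\dots,\mathbf z_k],\qquad \mathbf M_k=(n-k-1)\,\mathbb E[(\mathbf Z_k^\top\mathbf Z_k)^{-1}].
$$

*The first column.* Put $m=n\theta^2/2$. For $t\ge0$ and $s=1/(1+2t)$, completing the square in each of the $n$ coordinates gives
$$
\mathbb E\,e^{-t\|\mathbf z_1\|^2}=s^{n/2}e^{-m(1-s)}.
$$
Integrate over $t\in(0,\infty)$, using Tonelli's theorem and $dt=-ds/(2s^2)$, and then integrate by parts. Since $n\ge3$,
$$
\begin{aligned}
\mathbf M_1=(n-2)\,\mathbb E\|\mathbf z_1\|^{-2}
&=\Big(\frac n2-1\Big)\int_0^1s^{n/2-2}e^{-m(1-s)}\,ds\\
&=1-m\int_0^1s^{n/2-1}e^{-m(1-s)}\,ds=1-a\theta^2 .
\end{aligned} \tag{13}
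$$
The last equality uses Euler's integral
$$
a=\frac n2\int_0^1s^{n/2-1}e^{-m(1-s)}\,ds. \tag{14}
$$
To verify (14), expand the exponential, whose series converges uniformly on $[0,1]$. The beta integral $\frac n2\int_0^1s^{n/2-1}(1-s)^j\,ds=j!/(n/2+1)_j$ then returns the series (3).

*The remaining columns.* For $1\le k\le p-1$ we have $k\le n-3$. Applying Lemma 1 conditionally on $\mathbf Z_k$ shows inductively that $\mathbf Z_{k+1}$ has full rank almost surely and that
$$
\mathbf M_{k+1}=\operatorname{diag}(\mathbf M_k,1).
$$
All entries are integrable by the same induction: Tonelli's theorem applies to the diagonal entries, and the trace of a positive definite matrix bounds every entry in absolute value. Starting from (13), we obtain
$$
\mathbf M_p=\mathbf I_p-a\theta^2\mathbf e_1\mathbf e_1^\top .
$$
Since $(\mathbf X^\top\mathbf X)^{-1}=\mathbf R(\mathbf Z^\top\mathbf Z)^{-1}\mathbf R^\top$, it follows from (12) that
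$$
(n-p-1)\,\mathbb E[(\mathbf X^\top\mathbf X)^{-1}]=\mathbf R\mathbf M_p\mathbf R^\top=\boldsymbol\Sigma^{-1}-a\,\boldsymbol\Sigma^{-1}\boldsymbol\mu\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}.
$$
By (2), conditionally on $\mathbf X$, the estimator $\hat{\boldsymbol\beta}_{ols}$ has mean $\boldsymbol\beta$ and covariance matrix $\sigma^2(\mathbf X^\top\mathbf X)^{-1}$. Averaging over $\mathbf X$ proves unbiasedness and (4).

*The limit.* Substituting $v=s^{n/2}$ in (14) and using bounded convergence,
$$
a=\int_0^1\exp\Big(-\theta^2\,\frac n2\big(1-v^{2/n}\big)\Big)dv\;\longrightarrow\;\int_0^1v^{\theta^2}dv=\frac1{1+\theta^2}.\qquad∎
$$

### 5.2. Proof of Propositions 2 and 3

Let $\boldsymbol\Omega=\mathbb E[\mathbf x\mathbf x^\top]=\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\top$. The new draw is independent of the training sample, so every square-integrable estimator satisfies
$$
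\mathcal L(\hat{\boldsymbol\beta})=\sigma^2+\mathbb E\big[(\hat{\boldsymbol\beta}-\boldsymbol\beta)^\top\boldsymbol\Omega(\hat{\boldsymbol\beta}-\boldsymbol\beta)\big]. \tag{15}
$$
For OLS, Proposition 1 shows that the last term equals
$$
\operatorname{Trace}\big(\boldsymbol\Omega\operatorname{Var}[\hat{\boldsymbol\beta}_{ols}]\big)=\frac{\sigma^2(p+\theta^2-a\theta^2-a\theta^4)}{n-p-1}=V.
$$
It is positive because $\boldsymbol\Omega$ and $\mathbb E[(\mathbf X^\top\mathbf X)^{-1}]$ are positive definite. This proves Proposition 2.

Next, insert
$$
\hat{\boldsymbol\beta}(c,\delta)-\boldsymbol\beta=(1-\delta)(\hat{\boldsymbol\beta}_{ols}-\boldsymbol\beta)-\delta(\boldsymbol\beta-c\mathbf 1_p)
$$
into (15). The cross term vanishes by unbiasedness, and $(\boldsymbol\beta-c\mathbf 1_p)^\top\boldsymbol\Omega(\boldsymbol\beta-c\mathbf 1_p)=B(c)$. This proves part 1.

Formula (8) reads $c^*=\mathbf 1_p^\top\boldsymbol\Omega\boldsymbol\beta/\mathbf 1_p^\top\boldsymbol\Omega\mathbf 1_p$. Completing the square in $c$ and in $\delta$ gives
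$$
\begin{aligned}
B(c)&=B(c^*)+(c-c^*)^2\,\mathbf 1_p^\top\boldsymbol\Omega\mathbf 1_p,\\
\delta^2B(c)+(1-\delta)^2V&=V-\delta^*V+\big(V+B(c)\big)(\delta-\delta^*)^2 .
\end{aligned}
$$
The first identity proves part 2. Since $V>0$ and $B(c)\ge0$, the second proves parts 3 and 4. ∎

### 5.3. Proof of Proposition 4

For $0<s\le1$ we have $1-s\le-\log s$, so $e^{-m(1-s)}\ge s^m$. By (14), $a\ge1/(1+\theta^2)$, and hence $\kappa\le p$. In the other direction, (13) and Jensen's inequality give
$$
1-a\theta^2\ge\frac{n-2}{\mathbb E\|\mathbf z_1\|^2}=\frac{n-2}{n(1+\theta^2)}.
$$
Therefore $\kappa=p-1+(1+\theta^2)(1-a\theta^2)\ge p-2/n$.

The bound on $\mathcal L(\hat{\boldsymbol\beta}_{ols})$ now follows from (5) and (6). Finally, let $V_0=\sigma^2p/(n-p-1)$, so that $V=(\kappa/p)V_0\le V_0$. Then
$$
\frac\kappa p\,\delta_0=\frac{V}{V_0+B(c)}\le\frac{V}{V+B(c)}\le\frac{V_0}{V_0+B(c)}=\delta_0,
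$$
and $\kappa/p\ge1-2/(np)$. ∎

## References

[1] Bock, M.E., Judge, G.G., Yancey, T.A., 1984. A simple form for the inverse moments of non-central $\chi^2$ and $F$ random variables and certain confluent hypergeometric functions. *Journal of Econometrics* 25, 217–234.

[2] Chen, L., Min, Y., Belkin, M., Karbasi, A., 2021. Multiple descent: Design your own generalization curve. *Advances in Neural Information Processing Systems* 34. arXiv:2008.01036.

[3] Cochran, W.G., 1957. Analysis of covariance: Its nature and uses. *Biometrics* 13, 261–281.

[4] Cressie, N., Davis, A.S., Folks, J.L., Policello, G.E., 1981. The moment-generating function and negative integer moments. *The American Statistician* 35, 148–150.

[5] Hillier, G., Kan, R., 2022. Properties of the inverse of a noncentral Wishart matrix. *Econometric Theory* 38, 1092–1116.

[6] Kshirsagar, A.M., 1959. Bartlett decomposition and Wishart distribution. *Annals of Mathematical Statistics* 30, 239–241.

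[7] Lassance, N., 2023. An analytical shrinkage estimator for linear regression. LIDAM Reprint LFIN 2023/03, UCLouvain.

[8] Siriteanu, C., Kuriki, S., Richards, D., Takemura, A., 2015. Chi-square mixture representations for the distribution of the scalar Schur complement in a noncentral Wishart matrix. arXiv:1512.08159.
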